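# Smoothed Threshold Group Testing: How Random Must the Gap Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, $d$ of $n$ items are defective. A pool tests negative if it holds at most $l$ defectives, and positive if it holds at least $u$. If the $g=u-l-1\ge1$ intermediate counts give adversarial outcomes, exact recovery is impossible. If they give fair coin flips, $O(d\ln n)$ non-adaptive tests suffice. We ask how much of this randomness is needed. In our model each outcome in the gap is a fair coin with probability $2\eta$, and is otherwise chosen by an all-knowing adversary.

When $d,l,u$ are known, and $n/d$ and $d/u$ are at least a fixed power of $n$, we determine the optimal number of non-adaptive tests up to a constant factor for every $g$ and $\eta$. It is
$$\Theta\Big(\Big(1+\tfrac1\eta\min\Big\{1,\tfrac{g}{\sqrt{u\ln(1/\eta)}}\Big\}\Big)d\ln n\Big)\ \text{ if }\eta\ge e^{-g},\qquad \Theta\Big(\Big(1+\tfrac1{\eta\sqrt u}\Big)d\ln n\Big)\ \text{ if $g$ is fixed}.$$
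In these two cases a polynomial-time decoder attains it. For fixed $g$ and $\eta=1/u$, a second stage of testing saves a factor of order $\sqrt u$.

## I. Introduction

**Classical Group Testing:** A set of $n$ items contains an unknown set $\mathcal D$ of $d$ defectives. In Dorfman's model [1], a test reports whether a chosen pool meets $\mathcal D$. With a small probability of error, $O(d\ln n)$ non-adaptive tests identify $\mathcal D$; see [2].

**Threshold Group Testing:** In Damaschke's model [3], a pool with $K$ defectives is negative if $K\le l$, positive if $K\ge u$, and arbitrary otherwise. A positive gap $g=u-l-1$ makes misclassifications unavoidable. For fixed thresholds, Cheraghchi [4] obtains approximate recovery with $O(d^{g+2}\ln d\,\ln(n/d))$ non-adaptive tests. Sharp results for constant-column designs with a fixed threshold and no gap appear in [5], [6].

**Stochastic Threshold Group Testing:** Chan, Cai, Bakshi, Jaggi and Saligrama [7] made the outcomes in the gap random. With fair coins and $l=o(d)$, they recover $\mathcal D$ exactly from $O(\sqrt l\,d\ln n)$ non-adaptive tests, or from $O(d\ln n)$ tests in two stages. Later work studied capacities [8] and sublinear-time decoding [9]. Cheng, Jaggi and Zhou [10] removed the factor $\sqrt l$ and treated every known monotone response function. These exact recovery results assume independent outcomes whose law depends only on $K$.

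**Smoothed Threshold Group Testing:** The gap is where an assay is least predictable, so that assumption is a strong one. We interpolate between [3] and [7], in the manner of semi-random models [11].

**(A) Smoothed Model:** Each test independently receives a hidden label $+$, $-$ or $*$, with probabilities $\eta$, $\eta$ and $1-2\eta$. A test with $l<K<u$ returns its label if that label is a sign. An adversary chooses the other outcomes in the gap, knowing $\mathcal D$, the decoder, and all pools and labels. Outcome vectors that can arise in this way are called *admissible*.

The case $\eta=0$ is the model of [3], and $\eta=1/2$ is the Bernoulli model of [7]. The adversary can simulate any gap probabilities in $[\eta,1-\eta]$, including ones that depend on which items are in the pool.

**(B) Probabilistic Guarantee:** Designs may be random, and decoders are deterministic. The error probability is the largest probability, over all $\mathcal D$ and all adversaries, that the output differs from $\mathcal D$. In a two-stage scheme, the second stage's pools and labels are drawn after the first stage's outcomes are fixed.

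Throughout, $d,l,u$ are known, and
$$g\ge1,\qquad u\le d/4,\qquad d\le n/2,\qquad 0<\eta\le1/2 .$$
Put $L=\ln(1/\eta)$ and define
$$\sigma^2=\begin{cases}\min\{u,\;g^2/L\},&L\le g,\\ 1+g\max\{\eta^{1/g},\,u/d\},&L>g,\end{cases}\qquad \bar\sigma=\max\{\sigma,\sqrt g\},\qquad \Phi(x)=1+\frac{x}{\eta\sqrt u}.$$
Then $1\le\sigma\le\bar\sigma\le\sqrt u$, and $\bar\sigma=\sigma$ when $L\le g$. The implied constants in the following theorems are absolute.

**Theorem 1 (Non-adaptive algorithm).** *For $0<\epsilon<1$, **TGT-SMOOTH-NONA** has error probability at most $\epsilon$ with $T=O(\Phi(\bar\sigma)\,d\ln(n/\epsilon))$ tests and decoding time polynomial in $n$ and $T$. With exhaustive decoding, the same design needs only $O(\Phi(\sigma)\,d\ln(n/\epsilon))$ tests.*

**Theorem 2 (Two-stage adaptive algorithm).** *For $0<\epsilon<1$, **TGT-SMOOTH-ADA** has error probability at most $\epsilon$ with $T=O\big((1+e^{O(g^2)}/(\eta u))\,d\ln(n/\epsilon)\big)$ tests and decoding time polynomial in $n$ and $T$.*

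**Theorem 3 (Lower bound).** *Every non-adaptive scheme with error probability at most $1/10$ uses $\Omega\big(\Phi(\sigma)\,d\ln\min\{n/d,\,d/u\}\big)$ tests.*

**Remark:** Suppose $n/d$ and $d/u$ are at least a fixed positive power of $n$. Then the optimal number of non-adaptive tests is $\Theta(\Phi(\sigma)d\ln n)$, with the following consequences.

- For constant $\eta$, the order $d\ln n$ obtained in [10] for fair coins survives the adversary, whatever the gap.
- For fixed $g$, this order is attainable if and only if $\eta=\Omega(1/\sqrt u)$. For large thresholds, a vanishing fraction of random outcomes is therefore enough.
- For fixed $g$ and $\eta=1/u$, one stage needs $\Theta(\sqrt u\,d\ln n)$ tests and two stages need $\Theta(d\ln n)$. The two orders obtained in [7] are thus both optimal in this harder model.

When $g$ is unbounded and $\eta<e^{-g}$, our polynomial-time bound may exceed the optimum by a factor of order at most $\sqrt g$. We do not know whether this loss is necessary.

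Our decoder alternates linear programming with rounding, which is the feasibility pump heuristic of Fischetti, Glover and Lodi [12]. One-bit compressed sensing has used linear programs [13] and has considered adversarial sign flips [14], for approximate recovery from Gaussian measurements. Reducing the number of misclassified items geometrically is also the aim of the cleaning phase in [6]. Here that reduction must hold for every admissible outcome vector at once.

## II. Intuition

| Symbol | Meaning |
|---|---|
| $a$, $K$ | Indicator vector of a pool, and its number of defectives |
| $K_J$ | Number of items of a set $J$ in the pool |
| $r$ | Scale: roughly, the number of wrong items in a candidate set |
| $s=ru/d$ | Their expected number in a pool of density $u/d$ |
| $\tau$ | $\min\{s,\sqrt s\}$ |
| $c$, $C$ | Positive absolute constants that may change between occurrences |

This section is informal. Consider a candidate set with $r$ wrong items, where $s\ge1$. In a pool of density $u/d$, its count differs from $K$ by about $\sqrt s$, while $K$ itself is spread over about $\sqrt u$ values. The two counts straddle a threshold with probability about $\sqrt{s/u}$.

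If $\sqrt s$ is much smaller than $g$, the adversary can usually conceal this event unless the test has the right label. Eliminating all $e^{O(r\ln n)}$ such candidates then takes about $\frac{\sqrt s}{\eta\sqrt u}d\ln n$ tests.

This cost grows with $s$ until a second mechanism takes over. With probability $e^{-\Theta(g^2/s)}$, the counts differ by more than the whole gap, and the adversary can be forced to separate them. This probability reaches $\eta$ when $s$ is of order $g^2/L$, which explains $\sigma$. For $L>g$, Poisson tails replace Gaussian ones.

To decode efficiently we must also eliminate fractional candidates. Suppose one is badly wrong on a set $J$. We average the constraints from those tests that contain unusually many, or unusually few, items of $J$ and whose outcomes the adversary cannot change. The averaged constraint eliminates a whole polytope of candidates. The decoder never needs to identify these tests.

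## III. Algorithm for Theorem 1

**Encoder/Testing scheme:** Generate each of the $T$ pools independently.

1. Choose $\Delta$ uniformly from the three values $0$, $\sqrt u$ and $\min\{u,40(g+\sqrt u)\}$.
2. Include each item independently with probability $(u+\Delta)/d\le1/2$.

**Decoder:**

1. Let $Q$ be the set of $z\in[0,1]^n$ such that $\sum_i z_i=d$, $\langle a,z\rangle\ge l+1$ for every positive pool $a$, and $\langle a,z\rangle\le u-1$ for every negative pool $a$.
2. Find a point of $Q$, and let $S_0$ index its $d$ largest coordinates.
3. For $k=1,\dots,\lceil\log_2d\rceil$, find $z\in Q$ maximizing $\sum_{i\in S_{k-1}}z_i$, and let $S_k$ index its $d$ largest coordinates. Output the last set.

Ties are broken by a fixed rule. The exhaustive decoder instead outputs the first $d$-set whose indicator lies in $Q$. Note that $\mathbf 1_{\mathcal D}\in Q$ always, and that $\eta$ is used only to choose $T$.

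## IV. Proof of Theorem 1

We first collect standard estimates. Let $\psi(\theta)=e^\theta-1-\theta$, so that $\psi(\theta)\le\theta^2$ on $[0,1]$.

**Lemma 4.**

*(i) If $Z\sim\mathrm{Bin}(N,p)$ has mean $m>0$ and $p\le1/2$, then for integers $0\le k\le N$,*
$$\Pr(Z=k)\ge(8(k+1))^{-1/2}e^{-2(k-m)^2/m}.$$

*(ii) Partition the items into classes. Independently in each class, let the pool be either a uniform subset of fixed size or a Bernoulli sample. For $h\in[-1,1]^n$, $X=\langle a,h\rangle$ and $\theta>0$,*
$$\mathbb E\,e^{\pm\theta(X-\mathbb EX)}\le\exp\big(\psi(\theta)\,\mathbb E\langle a,|h|\rangle\big).$$

*(iii) A binomial or hypergeometric variable $Z$ of variance $\nu>0$ satisfies $\max_k\Pr(Z=k)\le C/\sqrt\nu$ and $\mathbb E|Z-\mathbb EZ|\ge\nu/\sqrt{1+3\nu}$.*

*Proof.* (i) Stirling's bounds give $\Pr(Z=k)\ge(8(k+1))^{-1/2}e^{-N\,\mathrm{KL}(k/N\|p)}$. The divergence is at most $(k/N-p)^2/(p(1-p))$.

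(ii) Passing to sampling with replacement cannot decrease the expectation of a convex function of the sample sum [15, Theorem 4]. Hence $\mathbb Ee^{\pm\theta X}\le\exp\sum_i\Pr(a_i=1)(e^{\pm\theta h_i}-1)$. Now use $\psi(\pm\theta h_i)\le|h_i|\psi(\theta)$.

(iii) A hypergeometric variable is distributed as a sum of independent Bernoulli variables [16]. The characteristic function of such a sum has modulus at most $e^{-\nu(1-\cos t)}$, and its fourth central moment is at most $\nu+3\nu^2$. Fourier inversion gives the first bound, and Hölder's inequality gives the second. ∎

**Definition 1.** An *error vector* is $h=z-\mathbf 1_{\mathcal D}$, where $z\in[0,1]^n$ and $\sum_i z_i=d$. Its *mass* is $b=\sum_{i\notin\mathcal D}h_i=\sum_{i\in\mathcal D}|h_i|$. For $r\in\{1,\dots,d\}$, the *polytopes of scale $r$* are as follows.

- If $r\le d/10$, there is one for each set $J$ of size $\lceil r/4\rceil$ that lies wholly inside or wholly outside $\mathcal D$. It consists of the error vectors with $b\le2r$ and $|h_i|\ge1/2$ for all $i\in J$.
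- If $r>d/10$, there is just one, consisting of the error vectors with $b\ge d/20$.

A polytope is *excluded* if it is disjoint from $Q-\mathbf 1_{\mathcal D}$ for every admissible outcome vector. A scale is excluded if all its polytopes are.

**Lemma 5.** *Let $r_0\in\{1,\dots,d\}$. If every scale $r\ge r_0$ is excluded, the decoder's output contains fewer than $r_0$ non-defectives.*

*Proof.* Let $e_k=|S_k\setminus\mathcal D|$, and let $\mathbf 1_{\mathcal D}+h$ be the point that was rounded to $S_k$. Pair the items of $S_k\setminus\mathcal D$ with those of $\mathcal D\setminus S_k$. Each pair $i,i'$ has $|h_i|+|h_{i'}|\ge1$. Since scale $d$ is excluded, $e_k\le2b<d/10$. We may therefore assume $r_0\le d/10$.

For $k\ge1$, put $r=\max\{e_{k-1},r_0\}$. As $\mathbf 1_{\mathcal D}\in Q$, the optimum in round $k$ is at least $d-r$. Thus $\|z-\mathbf 1_{S_{k-1}}\|_1\le2r$, and so $b\le2r$.

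If $e_k>r/2$, more than $r/2$ coordinates have $|h_i|\ge1/2$. At least $\lceil r/4\rceil$ of them lie on the same side of $\mathcal D$, which puts $h$ in a polytope of scale $r$. Hence $e_k\le\max\{e_{k-1},r_0\}/2$, and the claim follows by iteration. ∎

**Definition 2.** A *witness* is an event $A$, concerning a single test, that forces one specified outcome. Its *violation* is
$$V(h)=\begin{cases}K+\langle a,h\rangle-(u-1)&\text{if that outcome is negative},\\ l+1-K-\langle a,h\rangle&\text{if it is positive}.\end{cases}$$
It has *rate* $\rho$ for a polytope if there is $\theta>0$ such that $\mathbb E[\mathbf 1_A(1-e^{-\theta V(h)})]\ge\rho$ for every $h$ in the polytope.

**Lemma 6.** *If every polytope of scale $r$ has a witness of rate $\rho$, then scale $r$ is excluded except with probability at most $(n+1)^{401r}e^{-T\rho}$.*

*Proof.* There are at most $n^r$ polytopes. Each is a polytope of circulations on three nodes. Arcs $1\to2$ carry $|h_i|$ for $i\in\mathcal D$, arcs $2\to3$ carry $h_i$ for $i\notin\mathcal D$, and one arc $3\to1$ carries $b$. All arc bounds are multiples of $1/20$, so by flow integrality the same is true of all vertex coordinates. The signs are fixed and $\|h\|_1\le20r$, so each polytope has at most $(n+1)^{400r}$ vertices.

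The function $F(h)=\sum_{t\le T}\mathbf 1_{A_t}V_t(h)$ is affine and does not depend on the adversary. It is nonpositive on $Q-\mathbf 1_{\mathcal D}$. So a polytope that is not excluded has a vertex with $F(h)\le0$. For a fixed vertex, this has probability at most $\mathbb Ee^{-\theta F(h)}\le(1-\rho)^T$. ∎

**Lemma 7.** *There is an absolute constant $C_1\ge2$ such that every polytope of scale $r$ has*

*(a) a witness of rate $c\eta\tau/\sqrt u$, and*

*(b) if $s\ge C_1g$, a witness of rate $c\sqrt{s/u}\,\exp(-C_1g^2/(2s))$.*

*Proof.* Each witness specifies $\Delta$, at the cost of a factor $1/3$, and we condition on that choice. In (b), the constants $c,C$ below do not depend on $C_1$ once it is large enough. It therefore suffices to prove (b) with exponent $-Cg^2/s$.

*Large scales, $r>d/10$.* For (a), take $\Delta=\sqrt u$ and
$$A=\{u-1-\sqrt u/40\le K\le u-1,\ \text{label }-\}.$$
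For (b), take $\Delta=40(g+\sqrt u)$, which is at most $u$ because $u\ge s\ge C_1g$, and take $A=\{l-\sqrt u\le K\le l\}$. By Lemma 4(i), these events have probabilities at least $c\eta$ and $ce^{-Cg^2/u}$ respectively.

Both force a negative outcome and have $0\le u-1-K\le\Delta/40$. On either event,
$$\mathbb E[V\mid K]=b\,\frac{u+\Delta-K}{d}-(u-1-K)\ge\frac{\Delta}{40}\ge\frac{\sqrt u}{40},\qquad \mathbb E[\langle a,|h|\rangle\mid K]\le4u .$$
Lemma 4(ii) with $\theta=1/(320\sqrt u)$ gives $\mathbb E[e^{-\theta V}\mid K]\le1-c$. The rate is thus at least $c\Pr(A)$, which suffices because $s\le u$.

*Small scales, $r\le d/10$.* Take $\Delta=0$. Write $p=u/d$, $j=|J|$, $b_J=\sum_{i\in J}|h_i|$ and $\delta=K_J-\mathbb E[K_J\mid K]$. Let $\zeta=1$ if $J$ is outside $\mathcal D$, and $\zeta=-1$ if it is inside. By exchangeability,
$$\mathbb E[\langle a,h\rangle\mid K,K_J]=\beta\zeta\delta+b(u-K)/d. \tag{1}$$
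Here $\beta=b_J/j$ in the first case, and $\beta=b_J/j-(b-b_J)/(d-j)$ in the second. In both cases $\beta\ge\frac12-\frac29>\frac14$.

For (a), take
$$A=\{u-1-\tau/800\le K\le u-1,\ \text{label }-,\ \zeta\delta>0\},$$
which forces a negative outcome. Fix $K$ in this range. Then $u/4\le K\le u$, so the conditional variance of $\delta$ lies in $[s/25,s]$. Lemma 4(iii) gives $\mathbb E[(\zeta\delta)_+\mid K]\ge\tau/100$. By (1),
$$\mathbb E[\mathbf 1_{\zeta\delta>0}V\mid K]\ge\tau/400-\tau/800=\tau/800 .$$
Since $2r/d\le\min\{s,1/5\}$, we have $|\mathbb E[V\mid K]|\le2\tau\le2\sqrt s$. Also $\mathbb E[\langle a,|h|\rangle\mid K]\le4s$. Thus Lemma 4(ii) gives $\mathbb E[\cosh\theta V\mid K]\le e^{6\theta^2s}$ for $\theta\le1$.

Use $1-e^{-y}\ge y-2(\cosh y-1)$ and $\theta=\tau/(38400s)$ to obtain
$$\mathbb E[\mathbf 1_{\zeta\delta>0}(1-e^{-\theta V})\mid K]\ge\theta\tau/800-24\theta^2s\ge c\tau^2/s .$$
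By Lemma 4(i), the conditions on $K$ and the label hold with probability at least $c\eta(1+\tau)/\sqrt u$. As $(1+\tau)\tau\ge s$, this proves (a).

For (b), put $w=g+\sqrt s$, which is at most $s/100$ for large $C_1$. Let $A$ require $9w\le K_J-jp\le18w$, together with
$$l-\sqrt s\le K\le l\quad\text{if }\zeta=1,\qquad u\le K\le u+\sqrt s\quad\text{if }\zeta=-1 .$$
The outcome is negative in the first case and positive in the second. In both, $\delta\ge8w$, and the last term of (1) can only increase $V$. Hence $\mathbb E[V\mid K,K_J]\ge\delta/4-w\ge\sqrt s$ on $A$.

On $A$ we also have $K_J\le2jp\le2s$, and each item outside $J$ has conditional inclusion probability at most $3p$. So $\mathbb E[\langle a,|h|\rangle\mid K,K_J]\le14s$. Lemma 4(ii) with $\theta=1/(28\sqrt s)$ shows that the rate is at least $(1-e^{-1/56})\Pr(A)$.

It remains to bound $\Pr(A)$ by Lemma 4(i). The condition on $K_J$ allows at least $\sqrt s$ values, each of probability at least $cs^{-1/2}e^{-Cw^2/s}$. The number of defectives in the pool outside $J$ is an independent binomial with mean in $[0.9u,u]$. Given $K_J$, the event $A$ allows it at least $\sqrt s$ values, all within $20w$ of its mean. Therefore $\Pr(A)\ge c\sqrt{s/u}\,e^{-Cw^2/s}$. Finally, $w^2\le2g^2+2s$. ∎

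**Proof of Theorem 1:** Let $x=\bar\sigma$ for the polynomial-time decoder and $x=\sigma$ for the exhaustive one. Take $T=\lceil C_0\Phi(x)d\ln(n/\epsilon)\rceil$. Call a scale *covered* if its polytopes have witnesses of a rate $\rho$ with
$$\Phi(x)\rho\ge cs/u. \tag{2}$$
Then $T\rho\ge cC_0r\ln(n/\epsilon)$. For large $C_0$, Lemma 6 excludes all covered scales except with probability at most $\epsilon/2$.

Let $C_2\ge C_1$ be an absolute constant, fixed below and before $C_0$. Three ranges are covered.

1. If $s\le C_2x^2$, Lemma 7(a) gives $\Phi(x)\rho\ge cx\tau/u\ge cs/(u\sqrt{C_2})$.
2. If $s\ge C_1g^2$, Lemma 7(b) gives $\rho\ge cs/u$, without using the factor $\Phi(x)$.
3. Suppose $C_1\max\{g,\sigma^2\}\le s<C_1g^2$. Then $\sigma^2<u$, so either $L>g$ or $\sigma^2=g^2/L$. In both cases $s\ge C_1g^2/L$ and $g\le2\sigma L$. Lemma 7(b) gives $\rho\ge c\sqrt{\eta s/u}$. Since $\sqrt s\le C\sigma L$ and $L\sqrt\eta\le1$,
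$$\Phi(x)\rho\ge\frac{c\sigma\sqrt s}{u\sqrt\eta}\ge\frac{cs}{uL\sqrt\eta}\ge\frac{cs}{u}.$$

Only scales with $C_2x^2<s<C_1g$ remain. For $x=\bar\sigma$ there are none, so Lemma 5 with $r_0=1$ proves the first assertion. The decoder solves $O(\ln d)$ linear programs of size polynomial in $n$ and $T$.

Now let $x=\sigma$. A $d$-set $\mathcal D'$ with $|\mathcal D\setminus\mathcal D'|=r$ has its error vector in a polytope of scale $r$. So we need only eliminate the sets with $C_2\sigma^2<s<C_1g$. For these, $L>g$, and hence $r>C_2g\ge g+1$ and $s>C_2g\eta^{1/g}$.

In a pool with $\Delta=0$, let $Z_0,Z_1,Z_2$ count the items of $\mathcal D\cap\mathcal D'$, $\mathcal D\setminus\mathcal D'$ and $\mathcal D'\setminus\mathcal D$. These are independent binomials. If $(Z_0,Z_1,Z_2)$ equals $(l,g+1,0)$ or $(0,u,0)$, the outcome is positive and eliminates $\mathcal D'$. We use Lemma 4(i), together with $\binom rk\ge(r/k)^k$ and $1-u/d\ge e^{-2u/d}$. For a constant $C_3\ge1$ depending only on $C_1$, they give the following.

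- If $r\le d/2$, then $\mathbb EZ_0\ge u/2$ and $|l-\mathbb EZ_0|\le\min\{u,2C_1g\}$. The first event has probability at least $u^{-1/2}(s/(C_3g))^{g+1}$.
- If $r>d/2$, then $u<2C_1g$. The second event has probability at least $\frac13 2^{-u}e^{-4u}\ge C_3^{-g}$.

Choose $C_2=2C_1C_3$. The first bound is then at least $2^g\eta s/(C_3g\sqrt u)$. The second is at least $2^g\eta$, because $\eta<(C_1/C_2)^g$. In either case a test eliminates $\mathcal D'$ with probability $\rho\ge c\eta s/\sqrt u$, which satisfies (2). There are at most $n^{2r}$ such sets at each scale, so a union bound adds at most $\epsilon/2$ to the error probability. ∎

## V. Proofs of Theorems 2 and 3

### A. TGT-SMOOTH-ADA

If $u<20C_1g^2$, use **TGT-SMOOTH-NONA**. Its $O(\eta^{-1}d\ln(n/\epsilon))$ tests are within the claimed bound.

Otherwise, the first stage runs that algorithm with $O(d\ln(n/\epsilon))$ tests and obtains a $d$-set $S$. The second stage follows [7] in joining reference groups to indicator groups. It performs equally many independent tests of two types.

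1. Test a uniformly random $(l+1)$-subset of $S$. If the outcome is positive, *confirm* all its members.
2. Test a uniformly random $(u-1)$-subset of $S$, the reference group, together with an indicator group containing each item outside $S$ independently with probability $u/d$. If the outcome is negative and the whole reference group is confirmed, *clear* the indicator group.

Output the confirmed items together with the uncleared items outside $S$.

**Proof of Theorem 2:** Put $r_0=\lceil C_1g^2d/u\rceil\le d/10$. Range 2 above and Lemmas 5 and 6 give $|S\setminus\mathcal D|=|\mathcal D\setminus S|<r_0$, except with probability at most $\epsilon/2$. Confirmed items are always defective, and cleared items never are.

Let $q=e^{-8C_1g^2}$. A uniformly random subset of $S$ of a given size at most $u$ is wholly defective with probability at least $(1-2r_0/d)^u\ge q$. This remains true given that it contains a specified defective. An indicator group misses $\mathcal D\setminus S$ with probability at least $q$.

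Since $l+1\ge u/2$, a test of type 1 confirms a given item of $S\cap\mathcal D$, through a label $+$, with probability at least $\eta qu/(2d)$.

Now fix a non-defective outside $S$. With probability at least $\eta q^2u/d$, a test of type 2 contains it, has label $-$, has a wholly defective reference group, and has no other defective. Such a test clears the item provided all of $S\cap\mathcal D$ is confirmed.

By a union bound over the items, $O(d\ln(n/\epsilon)/(q^2\eta u))$ tests of each type suffice, except with probability at most $\epsilon/2$. ∎

### B. The lower bound

Let $\mathcal D$ be uniformly random. By averaging, we may fix a design with $T$ tests whose average error probability is at most $1/10$ against every adversary. Write $\kappa=\sigma/\sqrt u$, and let $H$ denote entropy in nats.

**Lemma 8.** *For every fixed pool, integer $1\le v\le u$ and real $x\ge1$, we have $\mathbb Ee^{-|K-v|/x}\le Cx/\sqrt v$.*

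*Proof.* If $\mathbb EK\in[v/2,2v]$, the pool holds at most half the items, and $\mathrm{Var}\,K\ge v/8$. Apply Lemma 4(iii) and sum the geometric series. Otherwise, $\mathrm{Var}\,K\le\mathbb EK$ and Chebyshev's inequality give $\Pr(|K-v|\le v/4)\le C/v$. The other values contribute at most $e^{-v/(4x)}\le4x/v$. ∎

Let $U$ be a uniformly random $r$-subset of $\mathcal D$. Put $R=\mathcal D\setminus U$, $\alpha=r/d$ and $\xi=K_U-\alpha K$. Given $K$, the count $K_U$ is hypergeometric, so Lemma 4(ii) yields
$$K_R=(1-\alpha)K-\xi,\qquad \mathbb E[e^{\pm\theta\xi}\mid K]\le e^{\psi(\theta)\alpha K}. \tag{3}$$
The next lemma is an entropy version of the square-root noise sensitivity of threshold functions [17].

**Lemma 9.** *For every fixed pool, integer $1\le v\le u$ and $0<\alpha\le1/8$, we have $H(\mathbf 1_{K\ge v}\mid K_R)\le C\sqrt\alpha$.*

*Proof.* The binary entropy of $y$ is at most $2\sqrt{y(1-y)}$, and values $K_R\ge v$ contribute nothing. By Cauchy–Schwarz, for any positive function $\varphi$ the conditional entropy is at most $2\sqrt{F_1F_2}$, where
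$$F_1=\mathbb E[\mathbf 1_{K_R<v\le K}\,\varphi(K_R)],\qquad F_2=\mathbb E[\mathbf 1_{K<v}/\varphi(K_R)].$$

If $\alpha v\ge1$, take $\theta=(\alpha v)^{-1/2}$ and $\varphi(k)=e^{\theta((1-\alpha)v-k)}$. Then $\psi(\theta)\alpha K\le K/v\le1+\alpha\theta|K-v|$. By (3) and Lemma 8, both $F_1$ and $F_2$ are at most $e\,\mathbb Ee^{-\theta|K-v|/2}\le C\sqrt\alpha$.

If $\alpha v<1$, take $\varphi(k)=e^{v-k}$. Then $F_2\le\mathbb Ee^{-|K-v|}\le C/\sqrt v$. The event in $F_1$ requires $K_U\ge1$, and then $e^{K_U}\le2(e^{K_U}-1)$. For $K\ge v$, (3) gives
$$\mathbb E[e^{K_U}-1\mid K]\le2\alpha Ke^{2\alpha K}\le C\alpha v\,e^{(K-v)/2}.$$
So $F_1\le C\alpha v\,\mathbb Ee^{-|K-v|/2}\le C\alpha\sqrt v$, and again $F_1F_2\le C\alpha$. ∎

**Lemma 10.** *There is an absolute $\gamma>0$ such that, if $\sigma^2\ge1/\gamma$ and $\eta\le\kappa$, then $T\ge c(\kappa/\eta)d\ln(n/d)$.*

*Proof.* Take $\gamma$ small and $r=\lfloor\gamma\kappa^2d\rfloor$. Then $r\ge4$, $\alpha\le\gamma\kappa^2\le\gamma$ and $\alpha u\le\gamma\sigma^2$. The adversary draws $U$ and answers every test it controls with
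$$y^*=\begin{cases}\mathbf 1[K_R\ge(1-\alpha)m],&L\le g,\\ \mathbf 1[K_R>l],&L>g,\end{cases}\qquad\text{where } m=\frac{l+u}2 .$$
As in [18], we reveal $R$ and apply Fano's inequality. Given $R$, the set $U$ is uniform on at least $(n/d)^r$ possibilities. The outcomes $Y_t$ are independent given $(R,U)$. Hence
$$\tfrac12r\ln(n/d)\le\sum_tI(U;Y_t\mid R). \tag{4}$$

Fix a test. Let $G=\mathbf 1[l<K<u]$. Let $W$ indicate that $K$ is outside the gap and forces an outcome different from $y^*$. Let $B$ indicate that the label is the sign opposite to $y^*$, so that $B$ is Bernoulli$(\eta)$ and independent of $(R,U)$.

The outcome differs from $y^*$ exactly when $W=1$ or $GB=1$. Since $G=\mathbf 1_{K\ge l+1}-\mathbf 1_{K\ge u}$, Lemma 9 gives
$$I(U;Y\mid R)\le H(Y\mid R,B)\le H(W)+\eta H(G\mid K_R)\le H(W)+C\eta\kappa .$$
By (4), it remains to show $H(W)\le C\eta\kappa$. We use the bound $H(W)\le y\ln(e/y)$, valid when $\Pr(W=1)\le y\le1$.

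*Case $L\le g$.* The event $W=1$ requires $|K-m|\ge g/2$. It also requires $\xi$ to have the sign of $K-m$ and magnitude at least $|K-m|/2$. Take $\theta=32L/g\le32$, so that $\psi(\theta)\le C\theta^2$. Since $\alpha K\le\gamma g^2/L+\gamma|K-m|$, for small $\gamma$ we have $\psi(\theta)\alpha K\le L+\theta|K-m|/4$. By (3),
$$\Pr(W=1)\le e^{L-\theta g/8}=\eta^3 .$$
Thus $H(W)\le C\eta^2\le C\eta\kappa$.

*Case $L>g$.* The event $W=1$ requires $K\ge u$ and $K_U\ge k$, where $k=K-l\ge g+1$. Since $\sigma^2\ge2$, we have $g\max\{\eta^{1/g},u/d\}\ge\sigma^2/2\ge1$. If the maximum is $u/d$, then $r\le2\gamma g\le g$, and $W=0$ always.

Otherwise $\alpha u\le2\gamma g\eta^{1/g}$ and $L\le g\ln g$. For $K\ge u$ we have $K/k\le u/g$, so for small $\gamma$,
$$\Pr(W=1\mid K)\le\binom Kk\alpha^k\le\Big(\frac{e\alpha u}{g}\Big)^k\le\Big(\frac{\eta^{1/g}}{e}\Big)^k\le\eta e^{-g}e^{-(K-u)} .$$
Lemma 8 gives $\Pr(W=1)\le C\eta e^{-g}/\sqrt u$. The assumption $\eta\le\kappa$ gives $u\le2g/\eta^2$, so $\ln(e^g\sqrt u/\eta)\le Cg^2$. Hence $H(W)\le Cg^2e^{-g}\eta/\sqrt u\le C\eta\kappa$. ∎

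For bounded $\sigma$ we use a different adversary, which looks at the labels before choosing an item to conceal.

**Lemma 11.** *We have $T\ge c\,d\ln(d/u)/(\eta\sqrt u)$.*

*Proof.* Choose $d$ disjoint ordered pairs of items uniformly at random. A uniform $x\in\{0,1\}^d$ selects one item from each pair, giving a uniform defective set $\mathcal D(x)$.

For an edge $f$ of this cube, let $N(f)$ be the set of tests whose counts at the two endpoints form $\{l,l+1\}$ or $\{u-1,u\}$. Call $f$ *open* if no test of the first kind has label $+$ and no test of the second kind has label $-$. This has probability $(1-\eta)^{|N(f)|}$.

Because $g\ge1$, the endpoints of an open edge share an admissible outcome vector. Let $E(x)$ indicate that some admissible vector for $\mathcal D(x)$ is decoded wrongly. Then every open edge has an endpoint with $E=1$.

For a test $t$, let $X_t$ count the edges $f$ at $x$ with $t\in N(f)$, and let $M$ count the paired items in its pool. Then $X_t\le M\,\mathbf 1[K\in\{l,l+1,u-1,u\}]$. Given $M$, the count $K$ is hypergeometric with mean $M/2$.

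- If $1\le M\le4u$, its variance is at least $M/8$. By Lemma 4(iii), these four values have total probability at most $C/\sqrt M$.
- If $M>4u$, Lemma 4(ii) bounds their total probability by $e^{-M/32}$.

It follows that $\mathbb EX_t\le C_4\sqrt u$ and $\mathbb EX_t^2\le C_4u^{3/2}$ for an absolute constant $C_4$. For independent uniform edges $f,f'$ at $x$, this gives
$$\mathbb E|N(f)|\le\frac{\lambda}{10},\qquad \mathbb E|N(f)\cap N(f')|\le\frac{\lambda u}{10d},\qquad\text{where }\lambda=\frac{10C_4T\sqrt u}{d}.$$

Give $f$ weight $(1-\eta)^{-|N(f)|}$ if it is open and $|N(f)|\le\lambda$, and weight zero otherwise. Let $Z(x)$ be the average weight of the edges at $x$. Markov's inequality gives $\mathbb EZ\ge0.9$.

Two edges are both open with probability at most $(1-\eta)^{|N(f)\cup N(f')|}$. By convexity, $(1-\eta)^{-k}\le1+(k/\lambda)e^{2\eta\lambda}$ for $0\le k\le\lambda$. Applying this with $k=|N(f)\cap N(f')|$ yields
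$$\mathbb EZ^2\le1+e^{2\eta\lambda}u/d .$$

Every edge of positive weight has an endpoint with $E=1$, so $\mathbb E[ZE]\ge\mathbb EZ/2$. If $2\eta\lambda\le\ln(d/u)$, Cauchy–Schwarz gives
$$\Pr(E=1)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac{0.81}{8}>\frac1{10},$$
a contradiction. Hence $2\eta\lambda>\ln(d/u)$, which is the claim. ∎

**Proof of Theorem 3:** There are only $2^T$ outcome vectors, so $2^T\ge0.9\binom nd$ and $T\ge cd\ln(n/d)$. This suffices when $\eta>\kappa$, since then $\Phi(\sigma)<2$. Otherwise $\Phi(\sigma)\le2\kappa/\eta$. In that case apply Lemma 10 if $\sigma^2\ge1/\gamma$, and Lemma 11 if $\sigma^2<1/\gamma$. ∎
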